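# How Far Must Gradients Travel? A Sharp Path-Length Law for Gated Chains, and Skip-Only Learning of Deep Hierarchies Under a Rank Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Everett (2026) argues that residual networks trade rank against composition: skip connections preserve the rank of the Jacobian, but it is the long gradient paths that teach layers to compose. How path length and learned composition are related was left open. We study this question by truncating backpropagation to the paths that cross at most $k$ residual branches.

For a continuous-depth chain of $D$ sharp gates trained with weight decay, we determine the equilibria up to constant factors. At every equilibrium that fits the chain, the largest weight is of order $(k+1)2^{D/(k+1)}$ times the margin, and the input–output Jacobian has stable rank $O(1)$. Polynomial weights at such an equilibrium therefore require paths of length $\Omega(D/\log D)$.

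We then show that preserving rank can remove the need for long paths. With a penalty that bounds the branch-to-skip ratios, a backward pass along the skip connections alone learns label hierarchies of any depth in polynomial time. These include every polynomial-size circuit whose gate values are given as labels. On the training data, the Jacobian stays close to the identity at every step. This result is for Boolean inputs and full-batch training of the down-projections, with a fixed sparse up-projection and a saturating elementwise normalization.

## 1 Introduction

A residual network updates its stream by
$$h_\ell=h_{\ell-1}+\beta\,W_{\rm down}\,\sigma\big(W_{\rm up}\,\mathrm{Norm}(h_{\ell-1})\big),$$
so its Jacobian is a sum over paths that take either the skip or the branch at each block (Veit et al., 2016). Everett (2026) shows that, at initialization, the ratio between branch and skip controls both the effective rank of this Jacobian and the length of the paths that carry it. A small ratio gives high rank and short paths. That paper reads this as an intrinsic tradeoff, because a network whose gradient stays on the skips should behave like an ensemble of layers that never learn to compose.

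The second half of this tradeoff is a statement about learning, and Everett poses it as an open problem. The paper offers two possibilities. Longer paths may be what encourages composition. Alternatively, neighboring layers may recruit one another, so that deep composition assembles from short paths.

We make the question precise by deleting from the backward pass every path that crosses more than $k$ branches. Both possibilities then occur, and a penalty that preserves rank moves the same network from one to the other. Our contributions are as follows:

- We prove a sharp law for a continuous-depth chain of $D$ sharp gates with weight decay. At every equilibrium that fits the chain, each group of $k+1$ gates uses about half of the remaining depth. The largest weight, relative to the margin, is therefore of order $(k+1)2^{D/(k+1)}$. This interpolates between $2^D$ for the skip alone and the optimal order $D$ for full backpropagation. The stable rank at these equilibria is bounded by a constant (Section 3).
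- We prove that, with a penalty on the branch-to-skip ratios, $k=0$ suffices to learn hierarchies of supervised Boolean labels of any depth, with polynomial time and sample size. The blocks share a fixed sparse up-projection and a saturating normalization. Their down-projections start at zero and are trained simultaneously, by one full-batch rule. The backward pass never applies a branch Jacobian, and the effective rank on the training data stays nearly full (Section 4).

Complete proofs are in Appendices A and B.

## 2 Setup

**Network.** The stream has $d$ coordinates. The first $n$ hold an input $x$ from a nonempty training set $X\subseteq\{\pm1\}^n$, and the other $d-n\ge1$ predict labels. We write $y(x)\in\{\pm1\}^d$ for the input followed by its labels. Given a margin $\gamma$, the input coordinates start at $\gamma x$ and the label coordinates start at fixed values in $[-\gamma,\gamma]$. The blocks are
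$$h_\ell=h_{\ell-1}+\frac1L f(h_{\ell-1};v_\ell),\qquad f(h;v)=\sum_{a=1}^m v_a\,\phi_a(\chi(h))\,\mathbf e_{j(a)},\qquad \ell=1,\dots,L. \tag{1}$$
Unit $a$ reads a set $I_a$ of at most $K$ coordinates and writes to the label coordinate $j(a)$. The vector $v_\ell\in\mathbb R^m$ lists the trainable entries of $W_{\rm down}$.

Each $\phi_a$ is $C^2$ on $[-1,1]^d$, and it and its first and second partial derivatives are bounded by a constant $C_0$. The normalization $\chi:\mathbb R\to[-1,1]$ acts elementwise, is $C^2$, and satisfies
$$|\chi''|\le C_0,\qquad |\chi(t)-\operatorname{sign}t|+|\chi'(t)|\le C_0e^{-|t|}.$$
One example is $\tanh$, which Zhu et al. (2025) use in place of RMSNorm.

We write $J_\ell=\partial_hf(h_{\ell-1};v_\ell)$ for the branch Jacobian. The network **fits** if $y_j(x)h_{L,j}(x)\ge\gamma$ for every label $j$ and every $x\in X$.

**Objective.** Let $\operatorname{smax}_xz(x)=\log(1+\sum_{x\in X}e^{z(x)})$ and $\|v\|^2=\frac1L\sum_\ell\|v_\ell\|_2^2$. We use
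$$\mathcal E(v)=\sum_{j>n}\operatorname{smax}_x\big(\gamma-y_j(x)h_{L,j}(x)\big)+\frac\lambda2\|v\|^2+\operatorname{smax}_x\Big(\frac\mu2S(x)\Big). \tag{2}$$
The first term is a margin loss and the second is weight decay. The third is the **rank penalty**, where
$$S(x)=\frac1L\sum_{\ell,a}v_{\ell a}^2\,\omega_a(h_{\ell-1}(x)),\qquad \omega_a(h)=\sum_{u\in I_a}\operatorname{sech}h_u .$$
It charges a weight for reading a coordinate at which $\chi$ has not saturated. It controls the branch-to-skip ratios $r_\ell=\|J_\ell/L\|_F/\|I\|_F$, whose sum is $O(\sqrt{mS(x)})$ (Appendix B.1). Setting $\mu=0$ turns it off.

**Order-$k$ training.** Let $p_L(x)$ be the derivative of the margin loss with respect to $h_L(x)$. Let $\pi(x)\ge0$ be the partial derivatives of the last smax in (2), so that $\sum_x\pi(x)\le1$. The penalty injects the signal
$$q_\ell(x)=\frac\mu2\pi(x)\sum_av_{\ell a}^2\nabla\omega_a(h_{\ell-1}(x))$$
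at the input of block $\ell$. The backward signal along paths that cross at most $k$ branches is
$$p^{(k)}_{\ell-1}=p^{(k)}_\ell+\frac1LJ_\ell^\top p_\ell^{(k-1)}+\frac1Lq_\ell,\qquad p_L^{(k)}=p_L,\qquad p^{(-1)}=0. \tag{3}$$
Order-$k$ training starts from $v=0$ and repeats $v\leftarrow v-\eta R^{(k)}$, where
$$R^{(k)}_{\ell a}=\sum_xp^{(k)}_{\ell,j(a)}(x)\,\phi_a(\chi(h_{\ell-1}(x)))+\Big(\lambda+\mu\sum_x\pi(x)\omega_a(h_{\ell-1}(x))\Big)v_{\ell a}. \tag{4}$$
For $k\ge L$, this is gradient descent on $\mathcal E$ in the norm $\|\cdot\|$. For $k=0$, the backward pass is a running sum along the skip connections. An **equilibrium** is a point where $R^{(k)}=0$.

**Rank.** The effective rank of a matrix is the exponential of the entropy of its singular values, normalized to sum to one. The stable rank is $\|\cdot\|_F^2/\|\cdot\|_2^2$.

## 3 Path Length and the Cost of Composition

We first turn the penalty off and consider a network whose layers must act in sequence. The **gated chain** has one training example and $D$ labels, all equal to $+1$. Every coordinate starts at $-\gamma$, and coordinate $j$ can move only when coordinate $j-1$ opens a gate.

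In the notation of (1), we take $n=0$, $\phi_1=1$ and $\phi_j(z)=(1+z_{j-1})/2$, with unit $j$ writing to coordinate $j$. We take $\chi$ nondecreasing and equal to $\operatorname{sign}t$ for $|t|\ge1$, and put $\psi=(1+\chi)/2$. A large margin $\gamma$ makes the gate $\psi$ sharp compared with the distance each coordinate travels.

In continuous depth $s\in[0,1]$, with continuous weights $w_j(s)$, the forward pass is
$$h_j'=w_jg_{j-1},\qquad h_j(0)=-\gamma,\qquad g_0=1,\qquad g_j=\psi(h_j).$$
Dividing the backward signal by $-\lambda$, the equilibrium equations become
$$\big(p_j^{(r)}\big)'=-w_{j+1}\psi'(h_j)\,p_{j+1}^{(r-1)},\qquad p_j^{(r)}(1)=\frac1{\lambda(1+e^{h_j(1)-\gamma})},\qquad w_j=g_{j-1}\,p_j^{(k)}, \tag{5}$$
for $0\le r\le k$, with $p_j^{(-1)}=p^{(r)}_{D+1}=0$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0\le k<D$, $0<\lambda\le1$ and $\gamma\ge CD^2(D+\log(1/\lambda))$. Put*
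$$A=(k+1)\,2^{D/(k+1)}.$$
*The continuous-depth chain has an order-$k$ equilibrium that fits if $\lambda\gamma A\le c$, and has none if $\lambda\gamma A\ge C$. At every equilibrium that fits:*

1. *Both $w_D(1)$ and $\max_{j,s}|w_j(s)|$ lie between $c\gamma A$ and $C\gamma A$.*
2. *For $j\le D-k$, the depth remaining when $h_j$ reaches $1$ lies between $c\,2^{-j/(k+1)}$ and $C\,2^{-j/(k+1)}$.*
3. *The $D\times D$ Jacobian $\partial h(1)/\partial h(0)$ has stable rank at most $C$.*

The case $k=0$ shows the mechanism. Once gate $j-1$ is open, all later blocks see the same input and the same error, so they share the work equally. Coordinate $j$ climbs linearly from $-\gamma$ to about $\gamma$, and opens its gate halfway. Nothing tells these blocks that other labels are waiting for the result, so each gate uses half of the depth that is left.

A path through $k$ branches lets the next $k$ labels ask a gate to open sooner. Coordinate $j$ then moves faster before its gate opens than after, by some factor $\nu_j$. In Appendix A we derive a recursion for these factors. Its attracting fixed point solves
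$$(1+1/\nu)^{k+1}=2 .$$

**A fitting equilibrium with weights polynomial in $D$ therefore needs paths of length $\Omega(D/\log D)$.** Full backpropagation is $k=D-1$, which gives $A=2D$. This order is optimal, since any fitting network must move $D$ coordinates a distance $\gamma-1$, one after another.

Large weights also take long to reach. Under the continuous-time version of order-$k$ training, $w_D$ grows at rate at most one. It cannot reach its equilibrium value before time $c\gamma A$.

## 4 Rank Preservation and Skip-Only Learning

We now turn the penalty on and allow general targets. The following definition adapts the hierarchical model of Daniely (2026).

**Definition.** The labels form a **$B$-hierarchy**, with $B\ge1$, if they can be ordered so that the following holds. For each label $j$ there is $c^j\in\mathbb R^m$ with $\|c^j\|_1\le B$ and
$$y_j(x)\sum_ac^j_a\,\phi_a(y(x))\ge1\qquad\text{for all }x\in X,$$
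where $c^j$ is supported on units that write to $j$ and read only inputs and earlier labels.

The learner is not told the order, and the depth of the hierarchy may equal the number of labels. Three examples are useful.

- **Circuits.** Let $\sigma$ be GELU or SiLU, let $W_{\rm up}$ have the rows $\pm\mathbf e_u\pm\mathbf e_{u'}$, and connect every hidden unit to every label. On $\{\pm1\}^2$, the Fourier coefficients of $\sigma(z_1+z_2)$ are $(\sigma(2)\pm\sigma(-2))/4\neq0$. Its four sign flips therefore span all functions of two bits. Hence the gate values of any fan-in-two circuit form an $O(1)$-hierarchy, with $m=O(d^3)$.
- **Polynomial thresholds.** Take all monomials of degree at most $K$ as units, connected to every label. Daniely's $(r,K,M)$-hierarchies on Boolean inputs are then covered, with $B\le M(d+1)^{K/2}$.
- **The gated chain** is a $1$-hierarchy.

**Theorem 2.** *There are absolute constants $c_1,\dots,c_5$ and a constant $C=C(C_0,K)$ with the following property. Let $\gamma\ge C(d+m+B)$ and*
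$$\lambda=\frac1{1024B^2d\gamma},\qquad L\ge\gamma^{c_1},\qquad\mu=\gamma^{c_2},\qquad\eta=\gamma^{-c_3},\qquad T=\lceil\gamma^{c_4}\rceil .$$
*For every $B$-hierarchy and every order $k\ge0$, including $k=0$, the first $T$ iterates of order-$k$ training satisfy the following.*

1. *All but at most $T/\gamma$ of them fit.*
2. *At every iterate and every $x\in X$, the Jacobian between any two layers is within $1/\gamma$ of the identity in operator norm. Its effective rank is at least $(1-2/\gamma)d$.*
3. *Suppose $X$ is the set of values of $N$ independent draws from a distribution on whose support the hierarchy holds. With probability at least $1-\zeta$, every iterate that fits predicts all labels correctly, and satisfies the bounds in part 2, outside a set of inputs of probability at most*
$$\frac{Lm\gamma^{c_5}+\log(1/\zeta)}N .$$

**With the penalty, the skip connections alone can teach the layers to evaluate a circuit of any polynomial depth, at nearly full rank.** Unless polynomial-size circuits can always be parallelized, these targets include functions that no polynomial-size ensemble of shallow circuits computes.

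The two theorems can be compared on the chain, with $\gamma$ a large multiple of $D^3$ and $\lambda=1/(1024D\gamma)$. Without the penalty, the continuous-depth chain has no fitting equilibrium unless $k+1=\Omega(D)$. With the penalty, order zero fits in polynomially many steps, uniformly over all large $L$.

The penalty supplies the message that was missing in Section 3. A block that reads an unsaturated coordinate sends back a signal $q_\ell$ asking earlier blocks to settle that coordinate. This signal needs only the skip connections. The earlier blocks respond with larger weights, which strengthens their own requests to the blocks before them.

The proof expresses this through a conserved quantity. At each depth, consider the largest decrease in the objective that one extra block could achieve there, to leading order in $1/L$. When the gradient is small, this quantity is nearly constant across depth, and its average is controlled by the regularization terms. If the network does not fit, however, the quantity is large at the output. An extra block placed there could improve the first unlearned label while reading only saturated coordinates, at almost no penalty. So the gradient cannot be small.

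The resulting lower bound on the gradient does not depend on $\mu$. The paths that cross a branch contribute $O(\mu^{-1/2})$ to the gradient, so for large $\mu$ they can all be deleted.

## 5 Related Work

The path expansion is due to Veit et al. (2016), and is developed by Dherin and Munn (2025) and, for the Jacobian, by Everett (2026). Fagnou et al. (2025) use truncation by path order as a practical approximation to backpropagation. Order zero without the penalty resembles direct feedback alignment (Nøkland, 2016). We know of no published result that determines how the cost of learned composition depends on the truncation order.

The closest learning guarantee is due to Daniely (2026), who shows that residual networks learn hierarchies of polynomial depth when one block is trained at a time. We take the target class, the zero initialization and the use of the first unlearned level from that work, which also allows dense random up-projections and real inputs. Ren, Dandi, Krzakala and Lee (2026) and Ren, Wang and Lee (2026) also train layerwise, on targets that need no intermediate labels. Allen-Zhu and Li (2023) train layers jointly with full gradients, on much shallower hierarchies. Abbe and Sandon (2020) emulate general learning algorithms by encoding them in the initial network. In Theorem 2 the blocks are identical and there is no schedule, so the division of work across depth is itself learned, through the skip connections.

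Conservation of the Hamiltonian is classical in optimal control. Owhadi (2023) and Jacot and Kaiser (2025) apply it to critical points of residual networks with weight decay. Our Lemma 5 is a quantitative version at finite depth and nonzero gradient, uniform in the strength of the penalty. Testing a predictor against one extra component is the idea behind boosting (Freund and Schapire, 1997), and is used for networks by Huang et al. (2018) and Błasiok et al. (2024). Finlay et al. (2020) combine kinetic and Jacobian penalties in neural ODEs to reduce the cost of integration.

## 6 Discussion

Theorem 1 supports Everett's intuition that long paths encourage composition, and identifies what they do in the chain. The skip connection already tells a block what to compute. The long paths tell it how early the result is needed.

Theorem 2 shows that this information can travel another way, through the recruitment of neighbors that Everett suggests. In the chain, collapsed rank and the need for long paths occur together, and one penalty removes both. This is consistent with Everett's measurements at random initialization. It shows that they do not extend to a general tradeoff between rank and learned composition. The Jacobian describes infinitesimal changes of the stream, whereas a block can depend on a finite change made by an earlier block even when its Jacobian is almost zero.

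## 7 Limitations and Future Work

Theorem 1 concerns one family of networks in continuous depth. It describes equilibria, so it neither proves convergence to them nor excludes a temporary fit along the way.

Theorem 2 needs every intermediate label on every example. It uses a frozen sparse up-projection shared by all blocks, a saturating normalization, and soft maxima over the full batch. Its polynomial bounds are large, and its rank guarantee holds on the data and not on all of $\mathbb R^d$. Whether short paths suffice when the intermediate features are never supervised remains open.

## 8 Conclusion

In the gated chain, an equilibrium built from paths of length $k$ pays $(k+1)2^{D/(k+1)}$ for a composition of depth $D$. With the rank penalty, paths of length zero learn supervised hierarchies of any depth at polynomial cost. The path length needed for composition therefore depends on the training objective as well as on the depth of the task.

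## Appendix A. Path Length and the Cost of Composition: Proof of Theorem 1

All constants in this appendix are absolute. Put
$$\kappa=\frac{D+\log(1/\lambda)}\gamma,\qquad n_j=\min(k,D-j).$$
By hypothesis, $D^2\kappa$ is below a sufficiently small constant. We write $a\approx b$ for $a/b=e^{O(\kappa)}$, and $a\asymp b$ for $a/b=e^{O(1)}$.

### A.1 The recursion for the speeds

Consider positive numbers $Q_0=\gamma,Q_1,\dots,Q_D$, and numbers $P_j^{(r)}\ge Q_j$ for $1\le j\le D$ and $0\le r\le k$. Set $P_j^{(-1)}=P_{D+1}^{(r)}=0$, $P_j=P_j^{(k)}$ and $\nu_j=P_j/Q_j\ge1$. In A.2, $P_j$ and $Q_j$ will be the speeds of $h_j$ before and after its gate opens. We will show there that
$$Q_j/Q_{j-1}\approx1+1/\nu_j, \tag{6}$$
$$P_j^{(r)}=Q_j+\frac{P_{j+1}}{P_j+Q_j}\,P_{j+1}^{(r-1)}\qquad(0\le r\le k). \tag{7}$$
The case $r=k$ of (7) reads $P_j^2=Q_j^2+P_{j+1}P_{j+1}^{(k-1)}$.

**Lemma 3.** *Suppose (6) holds for all $j$ and (7) holds for $j\ge j_0$. Then $\nu_j\le4(n_j+1)$ for $j\ge j_0$. If $j_0=1$, then $\nu_j\asymp n_j+1$ for all $j$, and*
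$$Q_j\asymp\gamma\,2^{j/(k+1)}\quad(j\le D-k),\qquad Q_j\asymp\frac{\gamma A}{n_j+1}\quad(j\ge D-k).$$

*Proof.* Unrolling (7) gives, for $j\ge j_0$,
$$P_j^2-Q_j^2=\sum_{i=j+1}^{j+n_j}Q_iP_i\prod_{l=j+1}^{i-1}(1+1/\nu_l)^{-1}.$$
Divide by $Q_j^2$ and substitute (6). This yields
$$\nu_j^2=1+e^{O(k\kappa)}F(\nu_{j+1},\dots,\nu_{j+n_j}),\qquad F(z_1,\dots,z_t)=\sum_{i=1}^t(z_i+1)\prod_{l\le i}\Big(1+\frac1{z_l}\Big). \tag{8}$$

**Lower bound.** Let $\tilde F=F(z_2,\dots,z_t)$. By Cauchy–Schwarz,
$$F=(1+1/z_1)(z_1+1+\tilde F)\ge\Big(1+\sqrt{1+\tilde F}\Big)^2 .$$
Induction on $t$ gives $\sqrt{1+F}\ge t+1$. Hence $\nu_j\ge e^{-O(k\kappa)}(n_j+1)$.

**Upper bound.** If $n_l<k$, then $1+\frac1{n_l+1}=\frac{n_{l-1}+1}{n_l+1}$. Otherwise this factor equals $1+\frac1{k+1}$. So the lower bound implies, for $j<i\le j+n_j$,
$$\prod_{l=j+1}^i(1+1/\nu_l)\le e^{1+O(k^2\kappa)}\,\frac{n_j+1}{n_i+1}.$$
If $\nu_i\le4(n_i+1)$ for all $i>j$, then (8) gives
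$$\nu_j^2\le1+15n_j(n_j+1)\le16(n_j+1)^2 .$$
The first claim follows by downward induction. From now on let $j_0=1$.

**The bulk of the chain.** Put $\nu_*=1/(2^{1/(k+1)}-1)$. We claim that
$$\sum_{j\le D-k}\big|\log(1+1/\nu_j)-\log(1+1/\nu_*)\big|=O(1). \tag{9}$$
For $k=0$, every $\nu_j$ equals $\nu_*=1$. Let $k\ge1$. With $k$ arguments, summing the geometric series gives
$$F(z,\dots,z)=(z+1)\big(z(1+1/z)^{k+1}-z-1\big).$$
Therefore $\nu_*^2=1+F(\nu_*,\dots,\nu_*)$.

Both $\nu_*$ and the $\nu_j$ with $j\le D-k$ lie in $[k,4k+4]$. On the box $[k,4k+4]^k$, each term of $F$ lies between $k+1$ and $(4k+5)e$. So the share $\alpha_i$ of the $i$th term in the sum is at least $1/(13k)$. Differentiation gives
$$\frac{\partial\log F}{\partial\log z_l}=\frac{\alpha_lz_l}{z_l+1}-\frac1{z_l+1}\sum_{i\ge l}\alpha_i,$$
and consequently
$$\sum_l\Big|\frac{\partial\log F}{\partial\log z_l}\Big|\le1+\sum_i\frac{i\,\alpha_i}{k+1}\le2-\frac1{26}.$$

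Let $\Delta_j=|\log(\nu_j/\nu_*)|$, which is $O(1)$ for $j\le D-k$. The function $\frac12\log(1+F)$ is $\frac12$-Lipschitz in $\log F$. Hence, for $j\le D-2k$,
$$\Delta_j\le\Big(1-\frac1{52}\Big)\max_{j<l\le j+k}\Delta_l+O(k\kappa).$$
Iterating over groups of $k$ indices gives $\sum_{j\le D-k}\Delta_j=O(k+Dk\kappa)=O(k)$. For $z\ge k$, the function $\log(1+1/z)$ is $\frac1{k+1}$-Lipschitz in $\log z$. This proves (9). Together with (6), it gives $Q_j\asymp\gamma2^{j/(k+1)}$ for $j\le D-k$.

**The last gates.** For $D-k\le j<D$, no path is truncated, so $P_{j+1}^{(k-1)}=P_{j+1}$. Then
$$\nu_j^2=1+e^{O(\kappa)}(\nu_{j+1}+1)^2,$$
so $\nu_j-\nu_{j+1}=1+O(1/(n_j+1))$. Since $\nu_D=1$, we get $\nu_j=n_j+1+O(\log(n_j+2))$. The series $\sum_t\log(t+2)/(t+1)^2$ converges, so for $j\ge D-k$,
$$\frac{Q_D}{Q_j}\asymp\prod_{l=j+1}^D\Big(1+\frac1{n_l+1}\Big)=n_j+1 .$$
Taking $j=D-k$ gives $Q_D\asymp\gamma A$, and the last claim follows. ∎

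### A.2 Every fitting equilibrium satisfies the recursion

Fix a solution of (5) that fits. Put $p_j=p_j^{(k)}$, $Q_j=p_j(1)$ and $P_j^{(r)}=p_j^{(r)}(0)$.

Downward induction on $j$ shows that $w_j\ge0$, and that $p_j^{(r)}\ge Q_j>0$ is nonincreasing in $s$ and nondecreasing in $r$. Thus $h_j'=g_{j-1}^2p_j\ge0$, and each $g_j$ is nondecreasing.

Define the **zone** of gate $j$ to be
$$\{s:|h_j(s)|\le1\}=[1-\rho_j^-,\,1-\rho_j^+],$$
and set $\rho_0^\pm=1$. Then $\rho_j^-\le\rho_{j-1}^-$. The signal $p_j^{(r)}$ equals $P_j^{(r)}$ before the zone and $Q_j$ after it.

**The zones are short.** After its zone, $h_j$ has speed at most $Q_j$. Hence
$$Q_j\rho_j^+\ge h_j(1)-1\ge\gamma-1 .$$
In particular $Q_j\ge1$, so (5) gives $h_j(1)\le\gamma+\log(1/\lambda)$.

Once gate $j-1$ is fully open, $h_j$ has speed at least $Q_j$. Therefore
$$\min(\rho_j^-,\rho_{j-1}^+)\le\rho_j^++\frac2{Q_j}\le\Big(1+\frac2{\gamma-1}\Big)\rho_j^+ .$$
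Induction on $j$ gives $\rho_j^-\le(1+\frac2{\gamma-1})^j\rho_j^+$, so $\rho_j^-\approx\rho_j^+$. Also $h_j(1)-1\ge Q_j\min(\rho_j^+,\rho_{j-1}^+)$, and this minimum is $\approx\rho_j^+$. We conclude that
$$\rho_j^-\approx\rho_j^+\approx\gamma/Q_j\qquad(0\le j\le D). \tag{10}$$

Before its zone, $h_j$ travels the distance $\gamma-1$ at speed $g_{j-1}^2P_j$. So
$$\rho_{j-1}^+\le\rho_j^-+(\gamma-1)/P_j\le\rho_{j-1}^- .$$
With (10), this proves (6) for every $j$.

**An energy identity.** Equation (5) gives
$$g_{j-1}^2\,(p_j^2)'=-(g_j^2)'\,p_{j+1}\,p_{j+1}^{(k-1)}. \tag{11}$$
Integrate from $s$ to $1$, using that $g_{j-1}$ is nondecreasing and $(p_j^2)'\le0$. This gives $g_{j-1}(s)^2(p_j(s)^2-Q_j^2)\le P_{j+1}^2$, and therefore
$$w_j^2\le Q_j^2+P_{j+1}^2. \tag{12}$$

**The zones do not overlap.** We show by downward induction on $j$ that $\rho_j^-\le\rho_{j-1}^+$ and that (7) holds at $j$. Assume both statements for all larger indices.

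Lemma 3 and (6) give $P_{j+1}\le12(k+1)Q_j$, which is trivial for $j=D$. By (12), $w_j\le13(k+1)Q_j$. Coordinate $j$ cannot move before gate $j-1$ enters its zone, so by (10),
$$\rho_{j-1}^--\rho_j^-\ge\frac{\gamma-1}{13(k+1)Q_j}\ge\frac{\rho_j^-}{14(k+1)}.$$
Since $\rho_{j-1}^+\approx\rho_{j-1}^-$ and $(k+1)\kappa$ is small, it follows that $\rho_j^-\le\rho_{j-1}^+$.

Throughout zone $j$ we now have $g_{j-1}=1$ and $p_{j+1}^{(r)}=P_{j+1}^{(r)}$. So (11) integrates to $h_j'=p_j=V_j(h_j)$, where
$$V_j(u)=\sqrt{Q_j^2+(1-\psi(u)^2)(P_j^2-Q_j^2)} .$$
Consequently
$$\theta_j:=\int_0^1w_{j+1}\psi'(h_j)\,ds=P_{j+1}\int_{-1}^1\frac{\psi(u)\psi'(u)}{V_j(u)}\,du=\frac{P_{j+1}}{P_j+Q_j}.$$
Integrating (5) across the zone gives $P_j^{(r)}=Q_j+\theta_jP_{j+1}^{(r-1)}$, which is (7). This completes the induction.

### A.3 Weights and rank

Lemma 3 now applies with $j_0=1$. It gives $w_D(1)=Q_D\asymp\gamma A$ and $w_j\le\nu_jQ_j=O(\gamma A)$, which is part 1. Part 2 follows from (10). Fitting forces $Q_D\le1/(2\lambda)$, so a fitting equilibrium can exist only if $\lambda\gamma A=O(1)$.

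The zones occur in order. The Jacobian is therefore the ordered product of the shears $I+\theta_j\mathbf e_{j+1}\mathbf e_j^\top$. It is lower triangular, with $(i,j)$ entry $\theta_j\cdots\theta_{i-1}$.

By (6), $\theta_j\approx(\nu_{j+1}+1)/(\nu_j+1)$, so this entry is $\asymp(n_i+1)/(n_j+1)$. All entries are $O(1)$, and those with $j\le i\le\lceil D/2\rceil$ are bounded below by a positive constant. The Frobenius norm is thus $O(D)$ and the operator norm is $\Omega(D)$. This proves part 3.

### A.4 Existence

Let $\lambda\gamma A\le c$. For any positive $Q_1,\dots,Q_D$, equation (7) determines the $P_j^{(r)}$ continuously by downward recursion. Define
$$\tau_j=\int_{-1}^1\frac{du}{V_j(u)},\qquad\tilde\tau_j=\int_{-1}^1\frac{\psi(u)^2\,du}{V_j(u)} .$$
Both are at most $2/Q_j$.

Let $b_j$ be $\gamma+\log(1/(\lambda Q_j)-1)$, clipped to $[\gamma,\gamma+\log(1/\lambda)]$, with $b_j=\gamma$ when $Q_j\ge1/(2\lambda)$. Put $\rho_j^+=(b_j-1)/Q_j$ and $\rho_j^-=\rho_j^++\tau_j$, with $\rho_0^+=1$ and $\tilde\tau_0=0$. We seek a solution of
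$$\rho_{j-1}^++\tilde\tau_{j-1}=\rho_j^-+(\gamma-1)/P_j\qquad(1\le j\le D). \tag{13}$$
This is equivalent to
$$\frac{Q_j}{Q_{j-1}}=\frac{Q_j\big(\rho_j^-+(\gamma-1)/P_j\big)}{Q_{j-1}\big(\rho_{j-1}^++\tilde\tau_{j-1}\big)} .$$
The right side is a continuous function of the $D$ ratios $Q_i/Q_{i-1}$. It is $\approx1+1/\nu_j$, so it lies in $[1/2,3]$. Brouwer's theorem on $[1/2,3]^D$ gives a solution, and this solution satisfies (6) and (7).

By Lemma 3, $Q_j/Q_{j-1}\ge1+\frac1{5(k+1)}$ and $\gamma\le Q_j\le Q_D\le1/(2\lambda)$. Hence the clipping is inactive. Since $\rho_j^\pm\approx\gamma/Q_j$, we also have $\rho_j^-\le\rho_{j-1}^+$.

Now build $h_1,h_2,\dots$ in turn. Let $h_j$ move at speed $g_{j-1}^2P_j$ until it reaches $-1$, which by (13) happens at depth $1-\rho_j^-$. Let it then move at speed $V_j(h_j)$ until it reaches $1$, and at speed $Q_j$ afterwards. It ends at $b_j\ge\gamma$. Set
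$$p_j^{(r)}=Q_j+(P_j^{(r)}-Q_j)\,\frac{V_j(h_j)-Q_j}{P_j-Q_j},$$
or $p_j^{(r)}=Q_j$ if $P_j=Q_j$, and set $w_j=g_{j-1}p_j^{(k)}$.

Outside the zone, $p_j^{(r)}$ is constant. Inside it, (7) gives
$$(p_j^{(r)})'=-\psi(h_j)\psi'(h_j)\,P_{j+1}P_{j+1}^{(r-1)} .$$
The terminal condition holds by the choice of $b_j$. So (5) holds, and Theorem 1 is proved. ∎

## Appendix B. Rank Preservation and Skip-Only Learning: Proof of Theorem 2

Put $E=4d\gamma$. Constants $C$ depend only on $C_0$ and $K$. We write $\Pi$ for any quantity bounded by an absolute power of $\gamma$, **independently of $\mu$, $L$ and $X$**. This includes $C$, $m$, $B$, $E$ and $1/\lambda$.

We collect the streams of all training inputs into $H=(h(x))_{x\in X}$, and do the same for $p$. The norms $\|H\|_\infty$ and $\|p\|_1$ run over all inputs and coordinates. We write $p_\ell$ and $R$ for the untruncated signal and gradient, and $\operatorname{avg}_\ell$ for $\frac1L\sum_\ell$.

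Let $|J|$ be the sum of the absolute entries of $J$. It dominates the Frobenius norm and the $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms. Put
$$\delta(x)=\operatorname{avg}_\ell|J_\ell(x)|,\qquad\delta=\max_{x\in X}\delta(x).$$
With $\pi$ frozen at its current value, define
$$G_a(H,p)=\sum_xp_{j(a)}(x)\,\phi_a(\chi(h(x))),\qquad M_a(H)=\lambda+\mu\sum_x\pi(x)\,\omega_a(h(x)).$$
Then $R_{\ell a}=G_a(H_{\ell-1},p_\ell)+M_a(H_{\ell-1})v_{\ell a}$.

### B.1 The penalty makes the branch paths small

**Lemma 4.** *If $\mathcal E(v)\le E$, then*
$$\|v\|^2\le\frac{2E}\lambda,\qquad\operatorname{avg}_\ell\sum_aM_a(H_{\ell-1})v_{\ell a}^2\le2E,\qquad\delta\le C\sqrt{\frac{mE}\mu}.$$
*If also $\delta\le1$, then $\|p_\ell\|_1\le4E$ for all $\ell$, and $\|R^{(k)}-R\|\le C\sqrt m\,E\delta$ for all $k\ge0$.*

*Proof.* Each term of (2) is nonnegative, and smax dominates the maximum. So
$$\lambda\|v\|^2+\mu\max_xS(x)\le2E,$$
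which gives the first two bounds.

Since $|\chi'|\le C_0\operatorname{sech}$ and $\omega_a\le K$, we have $|J_\ell|\le C\sum_a|v_{\ell a}|\sqrt{\omega_a}$. By Cauchy–Schwarz, $\delta(x)\le C\sqrt{mS(x)}$. This gives the third bound.

Next, $\|p_L\|_1\le d$. Also $\|\nabla\omega_a\|_1\le\omega_a$, so $\operatorname{avg}_\ell\|q_\ell\|_1\le E$. Expand the backward pass into paths. For each input and each injected signal, the paths that cross at least one branch have total norm at most $e^\delta-1$. Therefore
$$\|p_\ell\|_1\le e^\delta(d+E),\qquad\|p_\ell-p_\ell^{(k)}\|_1\le(e^\delta-1)(d+E).$$
The remaining claims follow from $|\phi_a|\le C_0$. ∎

### B.2 A conservation law that is uniform in the penalty

Define
$$\mathcal W(H,p)=\sum_a\frac{G_a(H,p)^2}{2M_a(H)}=\max_{u\in\mathbb R^m}\ -\sum_a\Big(G_au_a+\frac12M_au_a^2\Big).$$
This is the value of an extra block, as described in Section 4.

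**Lemma 5.** *There is an absolute constant $c_1$ such that, if $\mathcal E(v)\le E$, $\delta\le1$ and $\|R\|\le1$, then*
$$\mathcal W(H_L,p_L)\le2E+\gamma^{c_1}\big(\|R\|+1/L\big).$$

*Proof.* We measure $H$ in $\|\cdot\|_\infty$ and $p$ in $\|\cdot\|_1$, and work on the convex set $\|p\|_1\le4E$. There, $G_a$ and its first two derivatives are bounded by $\Pi$.

Both $|\operatorname{sech}'|$ and $|\operatorname{sech}''|$ are at most $\operatorname{sech}$. So the first two derivatives of $M_a$ have norm at most $M_a$. It follows that $1/M_a$ and its first two derivatives are bounded by $3/\lambda$, whatever the value of $\mu$. Hence the first two derivatives of $\mathcal W$ are bounded by $\Pi$.

Fix $\ell$, and evaluate $G_a$, $M_a$ and their derivatives at $\xi_\ell=(H_{\ell-1},p_\ell)$. For $z\in\mathbb R^m$, put
$$\mathcal A(z)=\sum_az_a\,\partial_pG_a,\qquad\mathcal B(z)=\sum_a\Big(z_a\,\partial_HG_a+\frac12z_a^2\,\partial_HM_a\Big).$$
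The forward and backward passes are
$$H_\ell=H_{\ell-1}+\mathcal A(v_\ell)/L,\qquad p_{\ell-1}=p_\ell+\mathcal B(v_\ell)/L .$$

Let $u_a=-G_a/M_a$ and $\varrho_\ell=\|R_\ell\|_2$. Then
$$\partial_H\mathcal W(\xi_\ell)=-\mathcal B(u),\qquad\partial_p\mathcal W(\xi_\ell)=-\mathcal A(u),\qquad v_{\ell a}-u_a=R_{\ell a}/M_a .$$
Both $|u_a|$ and $M_au_a^2=G_a^2/M_a$ are at most $\Pi$. Moreover,
$$M_a|v_{\ell a}^2-u_a^2|\le|R_{\ell a}|\big(2|u_a|+|R_{\ell a}|/\lambda\big).$$
Using $\|\partial_HM_a\|_1\le M_a$, we obtain
$$\|\mathcal A(u)\|_\infty+\|\mathcal B(u)\|_1\le\Pi,$$
$$\|\mathcal A(v_\ell)-\mathcal A(u)\|_\infty+\|\mathcal B(v_\ell)-\mathcal B(u)\|_1\le\Pi(\varrho_\ell+\varrho_\ell^2).$$

Taylor expansion at $\xi_\ell$ gives
$$\mathcal W(H_\ell,p_\ell)=\mathcal W(\xi_\ell)-\tfrac1L\langle\mathcal B(u),\mathcal A(v_\ell)\rangle+O\big(\Pi(1+\varrho_\ell^4)/L^2\big),$$
$$\mathcal W(H_{\ell-1},p_{\ell-1})=\mathcal W(\xi_\ell)-\tfrac1L\langle\mathcal B(v_\ell),\mathcal A(u)\rangle+O\big(\Pi(1+\varrho_\ell^4)/L^2\big).$$
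Each inner product is within $\Pi(\varrho_\ell+\varrho_\ell^2)$ of $\langle\mathcal B(u),\mathcal A(u)\rangle$. Subtract the two expansions and sum over $\ell$, using
$$\operatorname{avg}_\ell(\varrho_\ell+\varrho_\ell^2)\le2\|R\|,\qquad L^{-2}\sum_\ell\varrho_\ell^4\le\|R\|^4 .$$
This shows that the total variation of $\ell\mapsto\mathcal W(H_\ell,p_\ell)$ is at most $\Pi(\|R\|+1/L)$. Averaging the first expansion then gives
$$\mathcal W(H_L,p_L)\le\operatorname{avg}_\ell\mathcal W(\xi_\ell)+\Pi(\|R\|+1/L).$$
Finally,
$$\mathcal W(\xi_\ell)=\frac12\sum_aM_au_a^2\le\sum_aM_av_{\ell a}^2+\frac{\varrho_\ell^2}\lambda .$$
By Lemma 4, the average of the right side is at most $2E+\|R\|^2/\lambda$. ∎

We now fix $\mu=\gamma^{c_2}$. By Lemma 4, we can choose the absolute constant $c_2$ so that, whenever $\mathcal E\le E$,
$$\delta\le\gamma^{-2},\qquad\|R^{(k)}-R\|\le\gamma^{-c_1-2}. \tag{14}$$
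Since $\gamma$ exceeds a large constant, we also have $2K\mu e^{-\gamma}\le\lambda$.

### B.3 A network that does not fit has a large gradient

**Lemma 6.** *If $\mathcal E(v)\le E$ and the network does not fit, then $\|R\|\ge\gamma^{-c_1}$.*

*Proof.* Let $j$ be the first label, in the order of the hierarchy, whose margin is below $\gamma$ on some training input. The derivative $p_{L,j}(x)$ has sign $-y_j(x)$, and $\sum_x|p_{L,j}(x)|\ge1/2$.

Every input coordinate and every earlier label $u$ satisfies $y_uh_{L,u}\ge\gamma$ on all of $X$. So, for each $a$ in the support of $c^j$,
$$|\phi_a(\chi(h_L(x)))-\phi_a(y(x))|\le Ce^{-\gamma},\qquad M_a(H_L)\le\lambda+2K\mu e^{-\gamma}\le2\lambda .$$
The hierarchy condition then gives
$$-\sum_ac_a^j\,G_a(H_L,p_L)\ge\tfrac12\big(1-CBe^{-\gamma}\big)\ge\tfrac14 .$$
Some $a$ in the support therefore has $|G_a|\ge1/(4B)$. Hence
$$\mathcal W(H_L,p_L)\ge\frac1{64B^2\lambda}=4E .$$
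If $\|R\|>1$, there is nothing to prove. Otherwise Lemma 5 and $L\ge\gamma^{c_1}$ give $\gamma^{c_1}\|R\|\ge2E-1\ge1$. ∎

### B.4 Descent

**Local smoothness.** Let $\mathcal E(v)\le E$ and $\|\Delta\|=1$. Dots denote derivatives along $v+t\Delta$, for $0\le t\le1$. Differentiating (1) gives
$$\dot h_\ell=(I+J_\ell/L)\dot h_{\ell-1}+f(h_{\ell-1};\Delta_\ell)/L .$$
Hence, for each $x$ and almost every $t$,
$$\|\dot h_\ell(x)\|_\infty\le C\sqrt m\,e^{\delta(x)},\qquad|\dot\delta(x)|\le\Pi e^{\delta(x)}. \tag{15}$$
By (14), it follows that $\delta\le1$ for $0\le t\le t_0$, where $t_0$ is an absolute negative power of $\gamma$.

On this interval, $\ddot h_\ell$ obeys the same linear recursion, with forcing of size at most
$$\frac CL\big(\|\Delta_\ell\|_1\|\dot h_{\ell-1}\|_\infty+\|v_\ell+t\Delta_\ell\|_1\|\dot h_{\ell-1}\|_\infty^2\big).$$
So $\|\ddot H_\ell\|_\infty\le\Pi$, and consequently $|\dot S(x)|$ and $|\ddot S(x)|$ are at most $\Pi$. The first two derivatives of smax have norm at most one with respect to $\|\cdot\|_\infty$. Therefore $|\ddot{\mathcal E}|\le\Pi\mu^2$ on $[0,t_0]$. Also $\|R^{(k)}\|\le\Pi\mu$.

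**Counting the steps.** Choose $\eta=\gamma^{-c_3}$ so that $\eta\|R^{(k)}\|\le t_0$ and $\eta|\ddot{\mathcal E}|\le1$. Whenever $\mathcal E(v)\le E$,
$$\begin{aligned}\mathcal E(v-\eta R^{(k)})&\le\mathcal E(v)-\eta\langle R,R^{(k)}\rangle+\tfrac\eta2\|R^{(k)}\|^2\\&=\mathcal E(v)-\tfrac\eta2\|R\|^2+\tfrac\eta2\|R^{(k)}-R\|^2 .\end{aligned}\tag{16}$$

Put $c_4=2c_1+c_3+4$, so that $T\eta\le2\gamma^{2c_1+4}$. By (14), the last terms in (16) sum to at most one over $T$ steps. Since $|X|\le2^n$,
$$\mathcal E(0)\le3d\gamma+d\le E-1 .$$
By induction, the first $T$ iterates all satisfy $\mathcal E\le E$.

Now sum (16) over these iterates and apply Lemma 6. The number of iterates that do not fit is at most $2E\gamma^{2c_1}/\eta$. Since $E\le\gamma^2$, this is at most $T/\gamma$, which proves part 1.

### B.5 Rank and generalization

**Rank.** Suppose $\delta(x)\le3\gamma^{-2}$. Any product of consecutive factors $I+J_\ell(x)/L$ is then within $e^{\delta(x)}-1\le1/\gamma$ of the identity. Each of its normalized singular values is at most $\frac{1+1/\gamma}{d(1-1/\gamma)}$. The effective rank is at least the reciprocal of this number, and hence at least $(1-2/\gamma)d$. With (14), this proves part 2.

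**Generalization.** All iterates lie in the ball $\|v\|^2\le2E/\lambda$ in $\mathbb R^{Lm}$. On this ball, $\delta(x)\le C\sqrt m\|v\|\le\Pi$ for every $x\in\{\pm1\}^n$. By the calculation in (15), both $h_L(x)$ and $\delta(x)$ are $e^{\Pi}$-Lipschitz in $v$.

So the ball has a finite net $\mathcal N$, independent of the sample, with $\log|\mathcal N|\le Lm\gamma^{c_5}$ and the following property. Moving to the nearest net point changes every margin, and every $\delta(x)$, by at most $\gamma^{-2}$.

Call $x$ *good* for a net point if all its margins are at least $\gamma-1$ and $\delta(x)\le2\gamma^{-2}$. The net point nearest to a fitting iterate is good on the whole sample.

A fixed net point whose bad inputs have probability greater than $\varepsilon$ is good on the whole sample with probability at most $e^{-N\varepsilon}$. Take $\varepsilon=(\log|\mathcal N|+\log(1/\zeta))/N$ and apply a union bound. With probability at least $1-\zeta$, every fitting iterate has positive margins and $\delta(x)\le3\gamma^{-2}$ outside a set of probability at most $\varepsilon$. This proves part 3, and completes the proof of Theorem 2. ∎
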